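\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\iq}{iq}
\DeclareMathOperator{\Leak}{Leak}
\DeclareMathOperator{\SEP}{SEP}
\DeclareMathOperator{\evr}{evr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}~}

\title{Isomorphic Reverse Isoperimetry - \\ How to Round a Convex Body with Ball-Restricted Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

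\begin{document}
\maketitle

\begin{abstract}
A Euclidean ball of unit volume in $\R^n$ has surface area of order $\sqrt n$. A cube of unit volume has surface area $2n$, and no volume-preserving linear map reduces it. Naor's isomorphic reverse isoperimetry conjecture says that this gap disappears for every symmetric convex body once the body may also be perturbed by a constant factor.

We prove the conjecture, in an almost isometric form and without assuming symmetry. For every $\tau\in(0,1]$, every convex body has an affine image $K$ and a convex perturbation $K\subseteq L\subseteq(1+\tau)K$ whose isoperimetric quotient is $O(\sqrt{n/\tau}\,\log(e/\tau))$. For $1/n\le\tau\le1$ this is optimal up to the factor $\log(e/\tau)$. The proof treats $L$ as the support of a noise distribution and parallels the principle behind Ball differential privacy: hide only those substitutions that lie in a small ball around an anchor. As consequences, we obtain a reverse Faber--Krahn inequality of optimal order, and we determine up to universal constants the separation modulus of every canonically positioned normed space.
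\end{abstract}

\section{Introduction}

The isoperimetric quotient of a convex body $K\subseteq\R^n$ compares its surface area $\per(K)$ with its volume $|K|$:
\[
\iq(K):=\frac{\per(K)}{|K|^{(n-1)/n}}.
\]
The Euclidean ball minimizes this quotient, at a value of order $\sqrt n$. There is no maximum, since a body can be flattened. The reverse isoperimetric theorem of \citet{ball1991} removes this degeneracy by allowing a linear change of coordinates. Every symmetric convex body has a linear image with quotient at most $2n$, and the cube shows that $2n$ cannot be lowered.

In many uses of a convex body, however, it serves as the unit ball of a norm, and an equivalent norm would do as well. Random partitions are an example. One can partition a normed space by carving out random translates of any body contained in its unit ball, and the probability of separating two nearby points is governed by the boundary of the carved body. This led \citet{naor2024} to the following conjecture.

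\begin{conjecture}[Isomorphic reverse isoperimetry]
\label{conj:main}
There are universal constants $c,C>0$ such that for every symmetric convex body $K\subseteq\R^n$ there exist $S\in\mathrm{SL}_n(\R)$ and a symmetric convex body $L$ with $cSK\subseteq L\subseteq SK$ and $\iq(L)\le C\sqrt n$.
\end{conjecture}

Naor also posed a \emph{weak} form, in which the inclusion $cSK\subseteq L$ is relaxed to $|L|^{1/n}\ge c|K|^{1/n}$, and a \emph{symmetric} form, in which $S$ must be the identity when $K$ has enough symmetries. He proved Conjecture~\ref{conj:main} for the unit balls of $\ell_p^n$. He proved the weak form for several further classes, and for all bodies up to a factor $O(\log n)$. The weak form was later established for unitarily invariant matrix norms \citep{gunes2025} and for polytopes with $O(n)$ facets \citep{bbn2025}. To our knowledge, all three forms have remained open in general.

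\paragraph{Ball-restricted noise.}
We read the conjecture as a question about noise design. Release a point $z\in\R^n$ after adding noise drawn uniformly from $L$. Then $\per(L)/|L|$ is the rate at which the release leaks information about small Euclidean displacements of $z$, and the inclusion $L\subseteq(1+\tau)K$ is an accuracy requirement. Adding a Euclidean ball to $K$ lowers the leakage. But a ball large enough to help can protrude far outside $K$.

The remedy resembles Ball differential privacy (Ball-DP), introduced by \citet{margaryan2026} for private convex learning. They calibrate noise only to substitutions inside a declared metric ball, which takes less noise. They then bound reconstruction by comparing every candidate in that ball with a single anchor. We take the metric to be the one defined by $K$, and hide only those Euclidean displacements that also lie in a prescribed multiple of $K$. This noise costs little accuracy. Every other displacement is a protected displacement from one of finitely many anchors, so it leaks in addition at most the name of its anchor. We repeat this over a geometric sequence of radii. The loss in each round is purely additive, and the losses form a convergent series.

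\paragraph{Contributions.}
The paper proves four results.
\begin{enumerate}
\item Conjecture~\ref{conj:main} holds. More precisely, every convex body, symmetric or not, has an affine image that is within a factor $1+\tau$ of a body with quotient $O(\sqrt{n/\tau}\,\log(e/\tau))$ (Theorem~\ref{thm:main}).
\item The dependence on $\tau$ is optimal up to the logarithm (Proposition~\ref{prop:cube}).
\item Every convex body has an affine image of unit volume whose first Dirichlet eigenvalue is $O(n)$ (Corollary~\ref{cor:faber-krahn}).
\item The symmetric form of the conjecture holds (Theorem~\ref{thm:symmetric}). Hence Naor's volumetric lower bound on the separation modulus is sharp for every canonically positioned norm (Corollary~\ref{cor:sep}).
\end{enumerate}

\paragraph{Comparison with Ball-DP.}
We share two ideas with \citet{margaryan2026}: restricting the protected substitutions to a ball, and measuring leakage against an anchor. Their paper works with one radius and Gaussian noise, and it does not consider isoperimetry. None of its theorems is needed below. The deep input to Theorem~\ref{thm:main} is the covering theorem of \citet{pisier1989}; the rest of the proof is elementary.

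\paragraph{Paper organization.}
Section~\ref{sec:prelim} sets up notation and states the external results behind the main theorem. Section~\ref{sec:leakage} defines leakage and constructs the noise. Section~\ref{sec:bounds} derives the isoperimetric bounds and shows that they are nearly sharp. Section~\ref{sec:symmetric} treats norms with many symmetries. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:summary} lists what remains open. Short proofs follow their statements, and the others appear in the appendices.

\section{Preliminaries: Convex Bodies, Coverings, and Uniform Releases}
\label{sec:prelim}

We first recall the geometric facts that we use, and then describe the release whose leakage we measure.

\paragraph{Convex-body setup.}
A convex body is a compact convex subset of $\R^n$ with nonempty interior. It is symmetric if $K=-K$. We write $B$ for the Euclidean unit ball, and use the standard estimates
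\begin{equation}
\label{eq:ball-volume}
\frac{2}{\sqrt n}\le |B|^{1/n}\le\sqrt{\frac{2\pi e}{n}}.
\end{equation}
Sums of sets are Minkowski sums. Logarithms are natural. The letters $c,C$ denote positive universal constants whose values may change between occurrences. The quotient $\iq(L)=(\per(L)/|L|)\,|L|^{1/n}$ is invariant under dilations.

\paragraph{Parallel volumes.}
Let $L$ be a convex body and let $T$ be a nonempty compact convex set. The Brunn--Minkowski inequality implies that
\begin{equation}
\label{eq:concave}
s\longmapsto\log|L+sT|\quad\text{is concave on }[0,\infty).
\end{equation}
For $T=B$, the right derivative of this function at $s$ is $\per(L+sB)/|L+sB|$.

\paragraph{Regular coverings.}
Let $N(U,V)$ be the least number of translates of $V$ that cover $U$. We use the following part of Pisier's theorem on regular $M$-ellipsoids; see also \citet[Section~1.13]{bgvv2014}.

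\begin{theorem}[\citealp{pisier1989}]
\label{thm:pisier}
For every $p\in[3/2,2)$ there is a number $A_p$, with $1\le A_p\le C(2-p)^{-1/2}$, such that every symmetric convex body in $\R^n$ has an invertible linear image $K_0$ satisfying
\[
\max\{\log N(B,RK_0),\ \log N(K_0,RB)\}\le n\left(\frac{A_p}{R}\right)^p
\qquad\text{for all }R\ge A_p.
\]
\end{theorem}

\paragraph{Uniform output perturbation.}
A convex body $L$ defines the mechanism $M_L(z)=z+\xi$, where $\xi$ is uniform on $L$. In the reconstruction model of \citet{balle2022}, a hidden point $Z$ is drawn from a known prior. The adversary observes $M_L(Z)$ and outputs a guess $\widehat Z$. It succeeds if $\rho(Z,\widehat Z)\le\eta$, for a given loss $\rho$ and tolerance $\eta$. Without the release, its best success probability is
\[
\kappa:=\sup_a\Pr[\rho(Z,a)\le\eta].
\]
Following \citet{margaryan2026}, we consider priors supported on a set $u+T$. We call $u$ the \emph{anchor} and $T$ the \emph{policy set}.

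\section{Anchored Leakage: Noise for a Restricted Policy Set}
\label{sec:leakage}

This section shows how to lower the leakage of a body while enlarging it only slightly. We record two rules for computing with leakage, and then apply them to a restricted policy set.

\subsection{Leakage definition}

\begin{definition}[Leakage]
For a convex body $L$ and a nonempty compact convex set $T$, put
\[
\Leak(L;T):=\log\frac{|L+T|}{|L|}.
\]
\end{definition}

Leakage is nonnegative and increases with $T$. The next statement explains the name. It is the uniform-noise version of the anchored certificate of \citet{margaryan2026}.

\begin{proposition}[Leakage bounds reconstruction]
If the prior is supported on $u+T$, then every adversary observing $M_L(Z)$ succeeds with probability at most $e^{\Leak(L;T)}\kappa$.
\end{proposition}

\begin{proof}
Let $Q$ be the uniform distribution on $u+T+L$. For each $z\in u+T$, the law of $M_L(z)$ is at most $e^{\Leak(L;T)}Q$. An adversary who is given a sample from $Q$, independent of $Z$, succeeds with probability at most $\kappa$.
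\end{proof}

The first rule says that once $T$ has been added to the noise, leakage on multiples of $T$ grows at most linearly, at a rate known beforehand.

\begin{lemma}[Calibration]
\label{lem:calibration}
Let $L$ be a convex body and let $T$ be nonempty, compact and convex. For every $s>0$,
\begin{equation}
\label{eq:calibration}
\Leak(L+T;sT)\le s\,\Leak(L;T).
\end{equation}
Moreover, for every $t>0$,
\begin{equation}
\label{eq:slopes}
\frac{\per(L+tB)}{|L+tB|}\le\frac{\Leak(L;tB)}{t}\le\frac{\per(L)}{|L|}.
\end{equation}
\end{lemma}

\begin{proof}
Let $g(s)=\log|L+sT|$. Since $T$ is convex, $T+sT=(1+s)T$. Thus \eqref{eq:calibration} reads $g(1+s)-g(1)\le s(g(1)-g(0))$, which follows from \eqref{eq:concave}. For $T=B$, \eqref{eq:slopes} reads $g'(t)\le(g(t)-g(0))/t\le g'(0)$, which also follows from \eqref{eq:concave}.
\end{proof}

The second rule gives the cost of not knowing the anchor.

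\begin{lemma}[Finite list of anchors]
\label{lem:list}
If $T$ is covered by $m$ translates of $T'$, then
\[
\Leak(L;T)\le\log m+\Leak(L;T').
\]
\end{lemma}

\begin{proof}
The set $L+T$ is covered by $m$ translates of $L+T'$.
\end{proof}

\subsection{Restricting the policy to a ball}

Fix a symmetric convex body $K_0$. We replace the policy set $B$ by $B\cap2RK_0$. This set consists of the Euclidean displacements that lie in the ball of radius $2R$ for the norm of $K_0$. A careful choice of anchors lets us make the replacement without increasing the Euclidean radius.

\begin{lemma}[Minimum-norm anchors]
\label{lem:anchors}
For every $R>0$, the ball $B$ can be covered by $N(B,RK_0)$ translates of $B\cap2RK_0$.
\end{lemma}

\begin{proof}
Cover $B$ by $N(B,RK_0)$ sets $x_i+RK_0$. Consider a nonempty piece $U=B\cap(x_i+RK_0)$. It is compact and convex, so it has a point $u$ of least Euclidean norm, and $\langle z-u,u\rangle\ge0$ for all $z\in U$. Therefore
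\[
\|z-u\|_2^2=\|z\|_2^2-2\langle z-u,u\rangle-\|u\|_2^2\le1.
\]
Also $z-u\in RK_0-RK_0=2RK_0$. Hence $U\subseteq u+(B\cap2RK_0)$.
\end{proof}

An arbitrary anchor in $U$ would give $2B\cap2RK_0$ in place of $B\cap2RK_0$. That factor of two would be paid again in every round. With minimum-norm anchors, the old leakage rate enters the following inequality with coefficient exactly one.

\begin{proposition}[One round of restricted noise]
\label{prop:round}
Let $L$ be a convex body, let $t,t',R>0$, and put $L'=L+t(B\cap2RK_0)$. Then
\[
\frac{\Leak(L';t'B)}{t'}\le\frac{\Leak(L;tB)}{t}+\frac{\log N(B,RK_0)}{t'}.
\]
\end{proposition}

\begin{proof}
Let $T=t(B\cap2RK_0)$ and $m=N(B,RK_0)$. By Lemma~\ref{lem:anchors}, the ball $t'B$ is covered by $m$ translates of $(t'/t)T$. Apply Lemma~\ref{lem:list}, then \eqref{eq:calibration}, and then the inclusion $T\subseteq tB$:
\begin{align*}
\Leak(L';t'B)
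&\le\log m+\Leak\bigl(L+T;(t'/t)T\bigr)\\
&\le\log m+\frac{t'}{t}\Leak(L;T)
\le\log m+\frac{t'}{t}\Leak(L;tB).
\end{align*}
Divide by $t'$.
\end{proof}

A round enlarges the body by at most $2tRK_0$. Under the estimate of Theorem~\ref{thm:pisier}, it raises the leakage rate by at most $n(A_p/R)^p/t'$. Because $p>1$, the radii can be chosen so that both costs decay geometrically.

\begin{theorem}[Multi-radius noise]
\label{thm:noise}
Let $K_0\subseteq K$ be convex bodies, with $K_0$ symmetric. Suppose that, for some $A>0$ and $p\ge3/2$,
\[
\log N(B,RK_0)\le n(A/R)^p\qquad\text{for all }R\ge A.
\]
Then for every $\tau\in(0,1]$ there is a symmetric convex body $W\subseteq\tau K_0$ such that
\[
\frac{\per(K+W)}{|K+W|}\le151\,nA\,\tau^{-1/p}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:noise}. The body $W$ is explicit: it is a finite sum of sets of the form $t_j(B\cap2R_jK_0)$.

\section{Reverse Isoperimetric Bounds and Their Sharpness}
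\label{sec:bounds}

We now combine Theorem~\ref{thm:noise} with Pisier's position. We state the main theorem, test it on the cube, and derive its spectral and projection forms.

\subsection{The main bound}

\begin{theorem}[Almost isometric reverse isoperimetry]
\label{thm:main}
For every convex body $K\subseteq\R^n$ and every $\tau\in(0,1]$, there are a volume-preserving affine image $K'$ of $K$, containing the origin, and a convex body $L$ such that
\[
K'\subseteq L\subseteq(1+\tau)K'
\qquad\text{and}\qquad
\iq(L)\le C\sqrt{\frac n\tau}\,\log\frac e\tau.
\]
If $K$ is symmetric, then one can take $L$ symmetric and $K'=SK$ with $S\in\mathrm{SL}_n(\R)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $\tau=1$ and replacing $L$ by $L/2$ proves Conjecture~\ref{conj:main} with $c=1/2$, and therefore also its weak form. In fact, any fixed $c<1$ is admissible.

\subsection{A lower bound for the cube}

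For constant $\tau$, the order $\sqrt n$ is optimal by the isoperimetric inequality. For smaller $\tau$, the cube forces the factor $\tau^{-1/2}$ in every position.

\begin{proposition}[Perturbations of the cube]
\label{prop:cube}
Let $1/n\le\tau\le1/2$, and let $K'$ be an invertible affine image of $[-1,1]^n$. Every convex body $L\supseteq K'$ with $|L|\le(1+\tau)^n|K'|$ satisfies
\[
\iq(L)\ge\frac15\sqrt{\frac n\tau}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:cube}. Up to the logarithm, the worst-case quotient therefore passes from $\sqrt n$ at $\tau=1$ to the order $n$ of Ball's theorem at $\tau=1/n$ along the curve $\sqrt{n/\tau}$.

\subsection{Eigenvalues and projections}

Let $\lambda(K)$ be the first Dirichlet eigenvalue of $K$. It is the minimum of $\int\|\nabla f\|_2^2/\int f^2$ over nonzero $f\in H_0^1(\operatorname{int}K)$. The Faber--Krahn inequality gives $\lambda(K)|K|^{2/n}\ge cn$. In a suitable position, this can be reversed.

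\begin{corollary}[Reverse Faber--Krahn inequality]
\label{cor:faber-krahn}
For every convex body $K\subseteq\R^n$ there is $S\in\mathrm{SL}_n(\R)$ with
\[
\lambda(SK)\,|K|^{2/n}\le Cn.
\]
\end{corollary}

For $v\ne0$, let $\sigma_L(v)$ be the $(n-1)$-dimensional volume of the orthogonal projection of $L$ onto $v^\perp$.

\begin{corollary}[Small projections and bounded noise]
\label{cor:shadows}
Every convex body $K\subseteq\R^n$ has a volume-preserving affine image $K'$ and a convex body $L$ with $K'\subseteq L\subseteq2K'$ such that
\[
\sigma_L(v)\le C|L|^{(n-1)/n}\qquad\text{for all }v\ne0.
\]
Consequently, whenever $\|z-z'\|_2\le r$, the total variation distance between $M_L(z)$ and $M_L(z')$ is at most $\delta:=Cr/|K|^{1/n}$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:corollaries}. The last conclusion says that $M_L$ satisfies $(r,0,\delta)$-Ball-DP. Up to a constant, $\delta$ is the same as for uniform noise on a Euclidean ball of volume $|K|$, although the noise here never leaves $2K'$.

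\section{Technical Statements for Symmetric Norms}
\label{sec:symmetric}

Theorem~\ref{thm:main} chooses its own position. For classical normed spaces, one wants the conclusion in the given coordinates. This section shows that symmetry makes the change of position unnecessary.

\subsection{Canonical position}

\begin{definition}[Canonically positioned body]
Let $K$ be a symmetric convex body, and let $G_K$ be the group of orthogonal maps that preserve $K$. We call $K$ \emph{canonically positioned} if every symmetric matrix that commutes with all of $G_K$ is a multiple of the identity.
\end{definition}

Examples include the unit balls of $\ell_p^n$, of $\ell_p^k(\ell_q^m)$, of unitarily invariant matrix norms, and of the operator norms from $\ell_p^k$ to $\ell_q^m$.

\begin{lemma}[Canonical position minimizes the eigenvalue]
\label{lem:canonical}
If $K$ is canonically positioned, then $\lambda(K)\le\lambda(SK)$ for every $S\in\mathrm{SL}_n(\R)$.
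\end{lemma}

\begin{theorem}[Symmetric form of the conjecture]
\label{thm:symmetric}
Let $K$ be canonically positioned and let $\tau\in(0,1]$. There is a $G_K$-invariant convex body $L$ with
\[
K\subseteq L\subseteq(1+\tau)K
\qquad\text{and}\qquad
\iq(L)\le\frac{C\sqrt n}{\tau}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:canonical} and~\ref{app:symmetric}. The body $L$ is symmetric because $-I\in G_K$.

\subsection{Separation modulus}

Let $X=(\R^n,\|\cdot\|_X)$ have unit ball $K$. Its separation modulus $\SEP(X)$ is the infimum of the numbers $s$ with the following property. For every $\Delta>0$ there is a random partition of $X$ into sets of diameter at most $\Delta$ that separates each pair $x,y$ with probability at most $s\|x-y\|_X/\Delta$. We use the measurability conventions of \citet{naor2024}. The external volume ratio is $\evr(X):=(|\mathcal E|/|K|)^{1/n}$, where $\mathcal E$ is the ellipsoid of least volume containing $K$.

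\citet{naor2024} proved that, for every symmetric convex body $L\subseteq K$,
\begin{equation}
\label{eq:naor}
c\sqrt n\,\evr(X)\le\SEP(X)\le C\sup_{v\in\partial K}\frac{\|v\|_2\,\sigma_L(v)}{|L|}.
\end{equation}
He also observed that the symmetric form of his conjecture would make the two sides meet. Theorem~\ref{thm:symmetric} makes this conclusion unconditional.

\begin{corollary}[Optimal random partitions]
\label{cor:sep}
If the unit ball of $X$ is canonically positioned, then
\[
c\sqrt n\,\evr(X)\le\SEP(X)\le C\sqrt n\,\evr(X).
\]
\end{corollary}

The deduction is in Appendix~\ref{app:sep}.

\section{Related Work}
\label{sec:related}

\paragraph{Reverse isoperimetry.}
\citet{ball1991} solved the problem in which only affine maps are allowed. The isomorphic problem, and its connections with eigenvalues, projections and partitions, are due to \citet{naor2024}. The closest earlier results are his and those of \citet{gunes2025} and \citet{bbn2025}. Each of them either restricts the class of bodies or loses a factor that grows with the dimension. Theorem~\ref{thm:main} parallels the isomorphic slicing theorem of \citet{klartag2006}, in which a $(1+\tau)$-perturbation has isotropic constant $O(\tau^{-1/2})$. Our proof uses no bound on isotropic constants.

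\paragraph{$M$-ellipsoids and multiscale constructions.}
$M$-ellipsoids originate with \citet{milman1986}. Gradually modifying a body with Euclidean balls of different radii is also the method of Milman's isomorphic symmetrization \citep{milman1988}. Summing covering estimates over scales is familiar from chaining. What we add is Proposition~\ref{prop:round}, which carries a bound on the growth rate of parallel volume from one scale to the next with no multiplicative loss.

\paragraph{Eigenvalues and random partitions.}
Bounding $\lambda$ by the squared ratio of surface area to volume goes back to \citet{polya1960}. Lemma~\ref{lem:canonical} is a direct application of the Gaussian (B)-theorem of \citet{cfm2004}, and we claim no novelty for it. Ball carving in $\ell_p^n$ was analyzed by \citet{charikar1998}. \citet{lee2005} showed that random partitions yield Lipschitz extension theorems. For recent bounds on finite and doubling subsets of $L_p$, see \citet{naorren2025}.

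\paragraph{Privacy and convex geometry.}
\citet{hardt2010} introduced noise shaped by a convex body, together with volumetric lower bounds. Our $\Leak(L;T)$ is an instance of maximal leakage \citep{issa2020}. Reconstruction bounds relative to the baseline $\kappa$ are due to \citet{balle2022}, and their ball-restricted, anchored form is due to \citet{margaryan2026}.

\section{Summary and Future Directions}
\label{sec:summary}

After an affine map and a constant-factor perturbation, every convex body has an isoperimetric quotient of the same order as a Euclidean ball. The perturbation is a Minkowski sum of Euclidean balls, each restricted to a ball of the norm associated with the body. This settles the isomorphic reverse isoperimetry conjecture, along with its weak and symmetric forms.

Three questions remain. We do not know whether the factor $\log(e/\tau)$ in Theorem~\ref{thm:main} is needed; it enters only through the growth of $A_p$ as $p\to2$. In canonical position we obtain the dependence $\tau^{-1}$, whereas the lower bound is $\tau^{-1/2}$. Finally, our constants are not sharp, so the argument does not identify the extremal bodies for the reverse Faber--Krahn inequality.

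\appendix

\section{Proofs for Main Results}

\subsection{Proof of Theorem~\ref{thm:noise}}
\label{app:noise}

\begin{proof}
Set
\[
R_0:=A\tau^{-1/p},\qquad t_0:=\frac{\tau}{6R_0},\qquad R_j:=4^jR_0,\qquad t_j:=6^{-j}t_0.
\]
Every $R_j$ is at least $A$, and $4^p\ge8$. The covering hypothesis therefore gives
\begin{equation}
\label{eq:cover-j}
\log N(B,R_jK_0)\le n\tau\,8^{-j}\qquad\text{for all }j\ge0.
\end{equation}
Define
\[
L_0:=K,\qquad L_{j+1}:=L_j+t_j(B\cap2R_jK_0),\qquad a_j:=\frac{\Leak(L_j;t_jB)}{t_j}.
\]

\paragraph{Part 1: the initial rate.}
The ball $t_0B$ is covered by $N(B,R_0K_0)$ translates of $t_0R_0K_0=(\tau/6)K_0$. Since $K_0\subseteq K$, we have $K+(\tau/6)K_0\subseteq(1+\tau/6)K$. Lemma~\ref{lem:list} and \eqref{eq:cover-j} give
\[
\Leak(K;t_0B)\le n\tau+n\log(1+\tau/6)\le\frac76\,n\tau.
\]
Hence $a_0\le7nR_0$.

\paragraph{Part 2: the later rates.}
By Proposition~\ref{prop:round} and \eqref{eq:cover-j},
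\[
a_{j+1}\le a_j+\frac{n\tau\,8^{-j}}{t_{j+1}}=a_j+36\,nR_0\left(\frac34\right)^j.
\]
Summing the series gives $a_j\le(7+144)nR_0=151\,nR_0$ for every $j$.

\paragraph{Part 3: stopping.}
The origin is an interior point of $K_0$, so $B\subseteq2R_JK_0$ for some $J$. For this $J$ we have $L_{J+1}=L_J+t_JB$. The first inequality in \eqref{eq:slopes} yields
\[
\frac{\per(L_{J+1})}{|L_{J+1}|}\le a_J\le151\,nA\tau^{-1/p}.
\]
Finally, $L_{J+1}=K+W$ with $W:=\sum_{j=0}^Jt_j(B\cap2R_jK_0)$. This is a symmetric convex body. It lies in $\tau K_0$ because
\[
\sum_{j=0}^J2t_jR_j\le2t_0R_0\sum_{j\ge0}\left(\frac23\right)^j=6t_0R_0=\tau.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
We first choose the origin by the averaging argument of \citet{stein1956}. By Fubini's theorem,
\[
\int_{2K}|K\cap(y-K)|\,dy=|K|^2.
\]
Thus some $y\in2K$ satisfies $|K\cap(y-K)|\ge2^{-n}|K|$. Translate $K$ by $-y/2$, and put $K_0:=K\cap(-K)$. Then $K_0$ is a symmetric convex body with
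\begin{equation}
\label{eq:core}
K_0\subseteq K,\qquad |K|^{1/n}\le2|K_0|^{1/n}.
\end{equation}
If $K$ is symmetric, take $y=0$.

Define $p$ by
\[
\frac1p=\frac12+\frac{1}{6\log(e/\tau)}.
\]
Then $p\in[3/2,2)$, and
\begin{equation}
\label{eq:p-choice}
\tau^{-1/p}\le e^{1/6}\tau^{-1/2},
\qquad
2-p=2p\left(\frac1p-\frac12\right)\ge\frac{1}{2\log(e/\tau)}.
\end{equation}
In particular, $A:=A_p$ satisfies $A^2\le C\log(e/\tau)$.

Apply to both $K_0$ and $K$ the linear map that Theorem~\ref{thm:pisier} provides for $K_0$, and keep the same names for the images. The relations \eqref{eq:core} are preserved. Theorem~\ref{thm:noise} gives a convex body $L=K+W$ with
\[
K\subseteq L\subseteq K+\tau K_0\subseteq(1+\tau)K,
\qquad
\frac{\per(L)}{|L|}\le151\,nA\tau^{-1/p}.
\]
Theorem~\ref{thm:pisier} with $R=A$ also gives $N(K_0,AB)\le e^n$. Together with \eqref{eq:ball-volume} and \eqref{eq:core}, this shows that
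\[
|L|^{1/n}\le2|K|^{1/n}\le4|K_0|^{1/n}\le4eA\sqrt{\frac{2\pi e}{n}}.
\]
Multiplying the last two estimates and using \eqref{eq:p-choice}, we obtain
\[
\iq(L)=\frac{\per(L)}{|L|}\,|L|^{1/n}\le CA^2\tau^{-1/p}\sqrt n\le C\sqrt{\frac n\tau}\,\log\frac e\tau.
\]
Compose the linear map with a dilation, and with a reflection if necessary, so that its determinant is $1$. Apply the same operations to $L$. This changes neither the inclusions nor $\iq(L)$. If $K$ is symmetric, then no translation was made and $K+W$ is symmetric.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cube}}
\label{app:cube}

\begin{proof}
Let $Q=[-1,1]^n$. After a translation and a dilation, $K'=SQ$ with $|\det S|=1$. Put $E:=S^{-1}B$ and $\Sigma:=S^{-1}(S^{-1})^\top$, so that $\det\Sigma=1$. For $I\subseteq\{1,\dots,n\}$, let $P_I$ be the coordinate projection and let $\Sigma_I$ be the corresponding principal submatrix.

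Adding the segment $[-e_i,e_i]$ to a convex set increases its volume by twice the volume of its projection along $e_i$. Applying this to each coordinate in turn gives, for $r>0$,
\[
|K'+rB|=|Q+rE|=\sum_{I}2^{n-|I|}\,r^{|I|}\operatorname{vol}_{|I|}(P_IE).
\]
Let $k:=\lceil2\tau n\rceil$. Then $1\le k\le n$ and $k\le3\tau n$. If $|I|=k$, then $P_IE$ is the image of the $k$-dimensional unit ball under $\Sigma_I^{1/2}$. By \eqref{eq:ball-volume},
\[
\operatorname{vol}_k(P_IE)\ge\left(\frac2{\sqrt k}\right)^k\sqrt{\det\Sigma_I}.
\]
Sz\'asz's inequality \citep[Section~7.8]{horn2013} gives
\[
\prod_{|I|=k}\det\Sigma_I\ge(\det\Sigma)^{\binom{n-1}{k-1}}=1.
\]
By the arithmetic--geometric mean inequality, $\sum_{|I|=k}\sqrt{\det\Sigma_I}\ge\binom nk\ge(n/k)^k$. Keeping only the terms with $|I|=k$, we find
\[
\frac{|K'+rB|}{|K'|}\ge\left(\frac{nr}{k^{3/2}}\right)^k.
\]

Choose $r:=ek^{3/2}/n$, so that the right-hand side is $e^k$. Since $L\supseteq K'$ and $|L|\le e^{\tau n}|K'|$,
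\[
\Leak(L;rB)\ge k-\tau n\ge\frac k2.
\]
The second inequality in \eqref{eq:slopes} gives $\per(L)/|L|\ge k/(2r)=n/(2e\sqrt k)$. As $|L|^{1/n}\ge2$, we conclude that
\[
\iq(L)\ge\frac{n}{e\sqrt k}\ge\frac{1}{e\sqrt3}\sqrt{\frac n\tau}\ge\frac15\sqrt{\frac n\tau}.\qedhere
\]
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:faber-krahn} and~\ref{cor:shadows}}
\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:faber-krahn}]
Take $K'$ and $L$ from Theorem~\ref{thm:main} with $\tau=1$, and put $h:=\per(L)/|L|$. On $L$, let $f$ be the Euclidean distance to $\partial L$. Then $f\in H_0^1(\operatorname{int}L)$ and $\|\nabla f\|_2=1$ almost everywhere.

The superlevel sets of $f$ are convex subsets of $L$, so their surface areas are at most $\per(L)$. The coarea formula gives $|\{f>s\}|\ge|L|(1-hs)$. Hence
\[
\int_Lf^2\ge|L|\int_0^{1/h}2s(1-hs)\,ds=\frac{|L|}{3h^2},
\]
and so $\lambda(L)\le3h^2$. Since $L/2\subseteq K'$ and $|L|\ge|K|$,
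\[
\lambda(K')\le4\lambda(L)\le\frac{12\,\iq(L)^2}{|L|^{2/n}}\le\frac{Cn}{|K|^{2/n}}.
\]
The eigenvalue is invariant under translations and reflections, so $K'$ may be replaced by $SK$ for some $S\in\mathrm{SL}_n(\R)$.
\end{proof}

For the second corollary, let $\nu$ denote the outer unit normal of a convex body $L$. We say that $L$ has \emph{isotropic boundary} if
\[
\int_{\partial L}\nu\nu^\top=\frac{\per(L)}{n}\,I.
\]
In that case, Cauchy's projection formula and the Cauchy--Schwarz inequality give, for every unit vector $v$,
\begin{equation}
\label{eq:shadow}
\sigma_L(v)=\frac12\int_{\partial L}|\langle v,\nu\rangle|\le\frac{\per(L)}{2\sqrt n}=\frac{\iq(L)}{2\sqrt n}\,|L|^{(n-1)/n}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:shadows}]
Take $K'$ and $L$ from Theorem~\ref{thm:main} with $\tau=1$. By \citet{petty1961}, some volume-preserving linear image of $L$ has least surface area among all such images, and this image has isotropic boundary. Apply that map to both bodies. The inclusions persist and $\iq(L)$ does not increase. The projection bound now follows from \eqref{eq:shadow}.

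For $v=z'-z\ne0$, the total variation distance equals $|L\setminus(L+v)|/|L|$. Each line parallel to $v$ meets $L\setminus(L+v)$ in a set of length at most $\|v\|_2$. The distance is therefore at most $\|v\|_2\,\sigma_L(v)/|L|\le Cr/|K|^{1/n}$.
\end{proof}

\section{Proofs for Symmetric Norms}

Throughout this appendix, $K$ is canonically positioned. Let $\psi$ be its nonnegative first Dirichlet eigenfunction, normalized by $\int\psi^2=1$ and extended by zero outside $K$. This function is unique, and hence $G_K$-invariant. It is log-concave by \citet{brascamp1976}. The symmetric matrix $\int\nabla\psi\,\nabla\psi^\top$ commutes with $G_K$ and has trace $\lambda(K)$. Therefore
\begin{equation}
\label{eq:isotropic-gradient}
\int\nabla\psi\,\nabla\psi^\top=\frac{\lambda(K)}{n}\,I.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:canonical}}
\label{app:canonical}

We use the (B)-theorem of \citet{cfm2004} in the following form. If $\gamma$ is the standard Gaussian measure on $\R^N$, the set $U\subseteq\R^N$ is a symmetric convex body, and $D$ is a diagonal matrix, then $t\mapsto\log\gamma(e^{tD}U)$ is concave on $\R$. By rotation invariance, the same holds for every symmetric matrix $D$.

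\begin{proof}
By polar decomposition and rotation invariance of $\lambda$, we may assume $S=e^{-H}$, where $H$ is symmetric and $\tr H=0$. Put $\varphi(t):=\lambda(e^{-tH}K)$. We must show that $\varphi(1)\ge\varphi(0)$.

\paragraph{Part 1: $\varphi$ is convex.}
Let $(\beta_s)_{s\ge0}$ be standard Brownian motion in $\R^n$, started at the origin. Fix $\theta>0$ and an integer $m\ge1$. The set
\[
U:=\Bigl\{(g_1,\dots,g_m)\in(\R^n)^m:\ \sqrt{\theta/m}\,(g_1+\dots+g_i)\in K\ \text{ for }1\le i\le m\Bigr\}
\]
is a symmetric convex body. Let $D$ be block diagonal, with $m$ blocks equal to $-H$. Then
\[
\Pr\bigl[\beta_{i\theta/m}\in e^{-tH}K\ \text{ for }1\le i\le m\bigr]=\gamma(e^{tD}U),
\]
which is log-concave in $t$. Let $m\to\infty$ through powers of two. Since $K$ is closed and Brownian paths are continuous, these probabilities decrease to
\[
q_\theta(t):=\Pr\bigl[\beta_s\in e^{-tH}K\ \text{ for all }s\in[0,\theta]\bigr]>0.
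\]
Thus $q_\theta$ is log-concave. The standard exit-time formula for the first eigenvalue gives
\[
\varphi(t)=-\lim_{\theta\to\infty}\frac2\theta\log q_\theta(t).
\]
This formula is usually stated for open sets. It applies here because $\operatorname{int}K\subseteq K\subseteq a\operatorname{int}K$ for every $a>1$, and dilation by $a$ multiplies the eigenvalue by $a^{-2}$. As a pointwise limit of convex functions, $\varphi$ is convex.

\paragraph{Part 2: the minimum is at zero.}
Use $x\mapsto\psi(e^{tH}x)$ as a test function on $e^{-tH}K$. By \eqref{eq:isotropic-gradient} and $\tr H=0$,
\[
\varphi(t)\le\int\|e^{tH}\nabla\psi\|_2^2=\frac{\lambda(K)}{n}\tr e^{2tH}=\varphi(0)+O(t^2)
\qquad\text{as }t\to0.
\]
For $s>0$, convexity then gives
\[
\varphi(1)-\varphi(0)\ge\frac{\varphi(0)-\varphi(-s)}{s}\ge-O(s).
\]
Let $s\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:symmetric}}
\label{app:symmetric}

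\begin{proof}
Lemma~\ref{lem:canonical} and Corollary~\ref{cor:faber-krahn} give $\lambda(K)\le Cn/|K|^{2/n}$. Put $a:=\tau/2$ and $f(x):=a^{-n}\psi(x/a)^2$. This is a log-concave, $G_K$-invariant probability density supported on $aK$. It belongs to $W^{1,1}(\R^n)$, and the Cauchy--Schwarz inequality gives
\[
\int\|\nabla f\|_2=\frac2a\int\psi\,\|\nabla\psi\|_2\le\frac{4\sqrt{\lambda(K)}}{\tau}=:h.
\]

Let $g:=f*\mathbf 1_{(1+a)K}$. This function is continuous and $G_K$-invariant. It is log-concave, being a convolution of log-concave functions. It takes values in $[0,1]$, equals $1$ on $K$, and vanishes outside $(1+\tau)K$. Hence, for each $s\in(0,1)$, the set $L_s:=\{g\ge s\}$ is a $G_K$-invariant convex body with $K\subseteq L_s\subseteq(1+\tau)K$.

By the coarea formula and Young's inequality,
\[
\int_0^1\per(L_s)\,ds=\int\|\nabla g\|_2\le h\,|(1+a)K|=h\int g=h\int_0^1|L_s|\,ds.
\]
Some $s\in(0,1)$ therefore satisfies $\per(L_s)\le h|L_s|$. For this $s$,
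\[
\iq(L_s)\le h\,|L_s|^{1/n}\le2h\,|K|^{1/n}\le\frac{C\sqrt n}{\tau}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sep}}
\label{app:sep}

\begin{proof}
The lower bound is part of \eqref{eq:naor}. For the upper bound, apply Theorem~\ref{thm:symmetric} with $\tau=1$ and dilate the resulting body by $1/2$. We obtain a $G_K$-invariant convex body $L$ with $K/2\subseteq L\subseteq K$ and $\iq(L)\le C\sqrt n$. The matrix $\int_{\partial L}\nu\nu^\top$ commutes with $G_K$, so $L$ has isotropic boundary. By \eqref{eq:shadow},
\[
\frac{\sigma_L(v)}{|L|}\le\frac{C}{|K|^{1/n}}\qquad\text{for all }v\ne0.
\]
Let $R:=\max_{v\in K}\|v\|_2$. Then \eqref{eq:naor} gives $\SEP(X)\le CR/|K|^{1/n}$.

The ellipsoid of least volume containing $K$ is unique, and hence $G_K$-invariant. It is therefore a centered Euclidean ball, namely $RB$. By \eqref{eq:ball-volume},
\[
\sqrt n\,\evr(X)=\frac{\sqrt n\,R\,|B|^{1/n}}{|K|^{1/n}}\ge\frac{2R}{|K|^{1/n}}.
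\]
Combining the last two estimates gives $\SEP(X)\le C\sqrt n\,\evr(X)$.
\end{proof}

\end{document}
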